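# A Curvature Threshold for the Complexity of Local Solutions of Multi-objective Linear Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The max-min formulation of a multi-objective program treats the weights as variables, and the aggregate homotopy method computes its KKT points. We determine the complexity of this task for positive affine objectives on a rational polytope. With two objectives, an exact local minimizer can be found in polynomial time. With any fixed number $p\ge3$, finding an $\varepsilon$-KKT point ($\varepsilon$ in binary) is CLS-complete, and finding a local minimizer is PLS-complete. More generally, fix a scalarizing function that is $C^3$, computable in polynomial time and free of critical points on a box containing the objective values. If the second smallest principal curvature of its level surfaces is positive throughout the box, an $\varepsilon$-KKT point can be found in polynomial time. If that curvature is negative at a single point, the problem is CLS-complete and local minimization is PLS-hard. These cases cover an open dense set of such functions. The case where the minimum of this curvature is zero is left open.**

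***Index Terms*—multi-objective optimization, max-min problem, aggregate homotopy, low-rank programming, CLS, PLS**

## I. Introduction

Lin, Zhu and Sheng [2] carried the combined homotopy interior point method over to convex multi-objective programs by means of a weighted sum. He, Dong, Tan and Liu [1] used a weighted maximum instead, smoothed it with the aggregate function, and obtained a path leading to a KKT point. Later work weakened the conditions on the feasible set; see, for example, [3]. These are convergence theorems. They leave open whether such a point can be computed efficiently, by path following or by any other method.

Consider the multi-objective program

$$(MOP)\qquad \min f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,m.$$

Write $\Omega\subset R^n$ for the feasible set, $\Omega^0$ for the strictly feasible set, and $\Lambda^+=\{\lambda\ge0:\sum_i\lambda_i=1\}$. The max-min formulation of [1] is

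$$(M)\qquad \min F(x,\lambda)=\max_i\lambda_if_i(x)\quad\text{s.t.}\quad x\in\Omega,\ \lambda\in\Lambda^+ .$$

Its global minimizers are the minimal weak efficient solutions. For positive objectives the weights can be eliminated (Lemma 2.1). What remains is the problem

$$(P_U)\qquad \min U(f(x))\quad\text{s.t.}\quad x\in\Omega$$

with $U$ equal to $H(y)=(\sum_i1/y_i)^{-1}$. We study $(P_U)$ for an arbitrary *fixed* function $U$ on a box $D\subset R^p$. The input consists of linear data only.

**Definition 1.1** Let $\nabla U\ne0$ on $D$. Denote by $\kappa_1(y)\le\dots\le\kappa_{p-1}(y)$ the eigenvalues of the quadratic form $\nabla^2U(y)$ restricted to $\nabla U(y)^\perp$, and put $\kappa_i^*=\min_D\kappa_i$. If $p=2$, put $\kappa_2^*=+\infty$.

Up to a positive factor, the $\kappa_i(y)$ are the principal curvatures of the level surface through $y$. Theorem 3.1 shows that the sign of $\kappa_2^*$ decides the complexity of approximate KKT points. The problem is polynomial if $\kappa_2^*>0$ and CLS-complete if $\kappa_2^*<0$. In the second case local minimization is PLS-hard. For $(M)$, the threshold lies between two and three objectives (Theorem 3.2). The hard instances satisfy all the hypotheses of [1].

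Global minimization of a function of a few linear forms has been studied extensively. Pardalos and Vavasis [4] proved NP-hardness for quadratic programs with one negative eigenvalue. Matsui [5] proved it for a product of two linear forms and for related fractional problems. Mittal and Schulz [6] gave approximation schemes polynomial in $1/\varepsilon$.

For local solutions, Fearnley, Goldberg, Hollender and Savani proved that KKT points are CLS-complete, first for functions given by circuits [7] and then for quadratic programs over a box [8]. The closest result to ours is in the preprint [9]. It shows that two negative eigenvalues suffice in [8], and that exact local minimization is then NP-hard. In these results the objective is part of the input, and in [8,9] the rank of its Hessian is not bounded. Here one fixed function of three linear forms suffices, and it may be any function with $\kappa_2^*<0$ that satisfies the assumptions of Section II.

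The main tool is Lemma 3.3. It reproduces an arbitrary efficiently computable smooth function of two variables, to first order, on the boundary of a three-dimensional projection of a polytope of polynomial size. Several ingredients come from earlier work.

- Enforcing the gates of a circuit by geometrically decreasing weights is an idea of [8,11]. Taking a maximum of local pieces over shifted grids follows [8].
- The polyhedral approximation of squares comes from [12,13], and the description of the convex hull of a union from [14].
- The algorithms adapt the trapping method of [10,15,16] and the parametric bisection of [17].

Section II gives the assumptions and preliminary lemmas. Section III constructs the embedding and states and proves the main theorems, apart from their algorithmic parts. Section IV supplies the two algorithms and an example.

## II. Preliminaries

The assumptions of [1] are as follows.

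(H1) All $f_i$ and $g_j$ are convex and $C^3$.

(H2) $\Omega^0$ is nonempty and bounded.

(H3) At each boundary point, the gradients of the active constraints are linearly independent.

(H4) Some nonempty closed subset of $\Omega^0$ meets no cone $x+\mathrm{cone}\{\nabla g_j(x):g_j(x)=0\}$ with $x\in\partial\Omega$.

We fix $p\ge2$, a rational box $D\subset R^p$ with nonempty interior, and a function $U$ with the following properties.

(A1) $U$ is $C^3$ on a neighbourhood of $D$, and $\nabla U\ne0$ on $D$.

(A2) At a rational point of this neighbourhood, $U$ can be evaluated within $2^{-k}$ in time polynomial in $k$ and the length of the point.

By finite differences, $\nabla U$ and $\nabla^2U$ can be evaluated on $D$ in the same sense. Constants in $O(\cdot)$ depend only on $U$ and $D$.

A *polytope* is a nonempty bounded set given by rational linear inequalities. A *linear instance* consists of a polytope $\Omega=\{Ax\le b\}$ and a rational affine map $f$ with $f(\Omega)\subset D$. Tolerances are written in binary, and outputs are rational.

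**Definition 2.1** A point $y$ of a compact convex set $Y$ is *$\varepsilon$-stationary* for a function $W$ on $Y$ if

$$\nabla W(y)\cdot(y'-y)\ge-\varepsilon\quad\text{for all }y'\in Y .$$

In a linear instance, $x\in\Omega$ is an *$\varepsilon$-KKT point* if $f(x)$ is $\varepsilon$-stationary for $U$ on $f(\Omega)$.

By linear programming duality, the last condition says that some $\omega\ge0$ satisfies $\nabla(U\circ f)(x)+A^T\omega=0$ and $\omega\cdot(b-Ax)\le\varepsilon$.

A feasible pair $(x,\lambda)$ is a KKT point of $(M)$ if there are $\mu\in\Lambda^+$, $\omega\ge0$, $\xi\ge0$ and $\nu\in R$ with

$$\begin{gathered}\sum_i\mu_i\lambda_i\nabla f_i+\sum_j\omega_j\nabla g_j=0,\qquad \mu_if_i=\nu+\xi_i,\\ \mu_i(F-\lambda_if_i)=0,\qquad\omega_jg_j=0,\qquad\xi_i\lambda_i=0 .\end{gathered}\tag{2.1}$$

This is the limit of system (3.1) of [1] as the smoothing parameter tends to zero.

**Lemma 2.1** Let all $f_i$ be positive on $\Omega$, and put $\lambda_i(x)=H(f(x))/f_i(x)$. Then $(x,\lambda)$ is a global minimizer, a local minimizer or a KKT point of $(M)$ if and only if $\lambda=\lambda(x)$ and $x$ has the same property for $(P_H)$.

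Proof: Summing $\lambda_i\le F/f_i$ gives $F(x,\lambda)\ge H(f(x))$, with equality exactly when $\lambda=\lambda(x)$. Since $F$ is convex in $\lambda$ and $\lambda(x)$ is continuous, the assertions about minimizers follow.

Suppose (2.1) holds. An index with $\mu_i>0$ has $\lambda_if_i=F>0$, so $\xi_i=0$ and $\nu>0$. Hence every $\mu_i$ is positive. It follows that $\lambda=\lambda(x)$, $\xi=0$ and $\mu=\lambda$. As $\partial_iH(f(x))=\lambda_i(x)^2$, the first equation is the KKT equation of $(P_H)$. For the converse, take $\mu=\lambda$, $\xi=0$ and $\nu=H(f(x))$. ∎

Accordingly, an $\varepsilon$-KKT point of $(M)$ means a pair $(x,\lambda(x))$ in which $x$ is an $\varepsilon$-KKT point of $(P_H)$.

We use the standard classes of total search problems: PLS (local search), PPAD (directed path following and Brouwer fixed points), and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7].

**Lemma 2.2** Let $U$ be a rational function with rational coefficients, smooth on a convex set containing $f(\Omega)$. Suppose that on this set

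$$y'\ne y,\quad\nabla U(y)\cdot(y'-y)\le0\quad\Longrightarrow\quad U(y')<U(y).\tag{2.2}$$

For linear data, $x$ is a local minimizer of $(P_U)$ if and only if $y=f(x)$ is the only minimizer of $y'\mapsto\nabla U(y)\cdot y'$ on $f(\Omega)$. Finding a local minimizer is in PLS.

Proof: If $y$ is the only minimizer, then $\nabla U(y)\cdot(y'-y)\ge c|y'-y|$ on the polytope $f(\Omega)$ for some $c>0$. So $x$ is a local minimizer. Otherwise, linear programming finds a vertex $x'$ of $\Omega$ such that $y'=f(x')$ satisfies the premise of (2.2). Every point of the segment $(x,x']$ is then better than $x$. The move $x\mapsto x'$ defines a local search on the vertices of $\Omega$, with rational costs of polynomial length. ∎

The function $H$ satisfies (2.2) on the positive orthant, because $\sum_i1/y_i$ is strictly convex.

Let $d\in\{1,2\}$ and $Q=[0,1]^d$. Call $\varphi:Q\to R$ *admissible* if $|\varphi|\le1$, $|\nabla\varphi|\le1$, $\nabla\varphi$ is 1-Lipschitz, and $\varphi,\nabla\varphi$ are given by a polynomial-time program that evaluates them to any prescribed number of digits. The next two known results are stated after rescaling the function. Their smoothness conditions are promises.

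**Lemma 2.3** ([7], Theorem 4.1) Given an admissible $\varphi$ on $[0,1]^2$ and $\sigma\in(0,1)$, it is CLS-hard to find $u\in[0,1]^2$ such that $\partial_j\varphi(u)\le\sigma$ whenever $u_j>0$, and $\partial_j\varphi(u)\ge-\sigma$ whenever $u_j<1$.

**Lemma 2.4** ([10], Theorem 3.1) Let $\psi:R^2\to[-1,1]$ have a 1-Lipschitz gradient, with $\psi,\nabla\psi$ given by a polynomial-time program. Given $\sigma\in(0,1)$, it is PLS-hard to find a point where $|\nabla\psi|\le\sigma$.

The last two lemmas are standard, and we include their short proofs.

**Lemma 2.5** (cf. [12,13]) Let $q$ be a convex rational quadratic, $X$ a polytope and $\delta>0$. In polynomial time one can construct a polytope $\hat X$ projecting onto $X$, and an affine function $\hat q$, such that

$$q(x)\le\min\{\hat q(x,v):(x,v)\in\hat X\}\le q(x)+\delta\qquad(x\in X).$$

Proof: Gaussian elimination writes $q$ as an affine function plus a nonnegative combination of squares of rational linear forms. Scale these forms to take values in $[-1,1]$ on $X$. For one such form $v_0$, introduce variables with $2|v_{i-1}|-1\le v_i\le1$ for $1\le i\le k$. Put $s=\sum_{i=1}^k4^{-i}(2v_i+1)+4^{-k}$. Then

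$$s-v_0^2=\sum_{i=1}^k4^{-i}\big((v_i+1)^2-4v_{i-1}^2\big)+4^{-k}(1-v_k^2).$$

Every term is nonnegative, and the sum over $i$ vanishes for $v_i=2|v_{i-1}|-1$. Thus $v_0^2\le\min s\le v_0^2+4^{-k}$. Treat each square in this way, with $k$ large enough. ∎

**Lemma 2.6** Given a polytope $\Omega_0$ and $\rho>0$, one can construct in polynomial time a polytope $\Omega\supset\Omega_0$ satisfying (H2)–(H4). From any rational point of $\Omega$ one can compute a point of $\Omega_0$ within distance $\rho$. From a vertex of $\Omega$ one can compute a vertex of $\Omega_0$ within that distance.

Proof: Write $\Omega_0=\{Ax\le b\}$ with integer data, and replace $b_j$ by $b_j+t^j$ for a small $t>0$. Then (H2) holds, and (H4) follows from convexity.

A minimal dependent set of active rows would make $t$ a root of a nonzero integer polynomial with coefficients of polynomial length. This is impossible for $t\le2^{-\mathrm{poly}}$, which gives (H3).

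Setting $t=0$ in the basis of a vertex of $\Omega$ moves that vertex by at most $2^{\mathrm{poly}}t$. An infeasible basic solution of $Ax\le b$ violates some constraint by at least $2^{-\mathrm{poly}}$. So for small $t$ the new point is a vertex of $\Omega_0$. By convexity, every point of $\Omega$ is equally close to $\Omega_0$, and linear programming finds a nearby point. ∎

## III. Main Results

We first treat the model function

$$V(u,z)=z-|u|^2,\qquad(u,z)\in R^d\times R,$$

and then pass to $U$ by magnification.

An *absolute-value circuit* on $Q$ is a list of rational affine functions $w_i(u,a_1,\dots,a_{i-1})$, $1\le i\le s+1$, with $s\ge1$. At $u$ it computes $a_i^*=|w_i(u,a^*)|$ successively for $i\le s$, and it outputs $C(u)=w_{s+1}(u,a^*)$. We call $u$ *regular* if all $a_i^*\ge1/8$.

**Lemma 3.1** Given an absolute-value circuit, one can compute in polynomial time a polytope $X$ of pairs $(u,a)$ and a number $\eta_0\in(0,1/2]$ with the following property. For each rational $\eta\in(0,\eta_0]$ one can compute a convex quadratic $q$ such that

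$$\min_{a:(u,a)\in X}q(u,a)\le(1-\eta)|u|^2+\eta C(u)\qquad(u\in Q),$$

with equality at every regular $u$.

Proof: Let the integer $K\ge2$ bound the sum of the absolute values of the coefficients of each $w_i$, including the constant term. Put $\theta=1/(2K^2)$ and

$$X=\{(u,a):u\in Q,\ |w_i(u,a)|\le a_i\le K^i\ (i\le s)\},$$

$$E=\sum_{i=1}^s\theta^i(a_i^2-w_i^2),\qquad q=(1-\eta)(|u|^2+E)+\eta w_{s+1}.$$

The quadratic part of $w_i^2$ is at most $K^2(|u|^2+\sum_{j<i}a_j^2)$. Also $K^2\sum_{i>j}\theta^i\le\theta^j$ for all $j\ge0$. Hence $|u|^2+E$ is convex, and so is $q$. The point $(u,a^*)$ lies in $X$ and has $E=0$, which proves the inequality.

Now let $u$ be regular and $(u,a)\in X$. Put $e_i=\max_{j\le i}|a_j-a_j^*|$ and $e_0=0$. Every term of $E$ is nonnegative, and $a_i+a_i^*\ge1/8$. Therefore

$$\tfrac18|a_i-a_i^*|\le(a_i^2-w_i^2)+|w_i^2-(a_i^*)^2|\le\theta^{-s}E+2K^{s+1}e_{i-1}.$$

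With $B=8\theta^{-s}$ this gives $e_i\le B(E+e_{i-1})$, and so $e_s\le(2B)^sE$. Consequently

$$w_{s+1}(u,a)\ge C(u)-K(2B)^sE .$$

Take $\eta_0=1/(2K(2B)^s)$. Then $q\ge(1-\eta)|u|^2+\eta C(u)$, as required. ∎

The lemma is exact only at regular points. We therefore use several circuits, so that each point is regular for one that attains their maximum.

**Lemma 3.2** Let $\varphi$ be admissible and $h=2^{-N}$ with $N\ge1$. In polynomial time one can construct $8^d$ absolute-value circuits $C_c$ for which there is a convex function $T$ on $Q$ such that:

(1) $|T(u)-|u|^2-\varphi(u)|\le h^2$ on $Q$;

(2) $C_c\le T$ on $Q$ for every $c$;

(3) each $u\in Q$ is regular for some circuit with $C_c(u)=T(u)$.

Proof: Put $G=\varphi+|u|^2$. At $u$, the function $G$ exceeds its tangent function at $k$ by an amount between $\frac12|u-k|^2$ and $\frac32|u-k|^2$.

For each grid point $k\in Q\cap h\mathbb Z^d$, compute the coefficients of this tangent function to $O(N)$ binary digits. This gives an affine function $\ell_k$ within $h^2/4$ of it on $Q$. Define $T=\max_k\ell_k$.

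The grid point nearest to $u$ satisfies $|u-k|^2\le h^2/2$. Hence $G-h^2\le T\le G+h^2/4$, which proves (1). If $\ell_k(u)=T(u)$, then $\frac12|u-k|^2\le\frac54h^2$, so

$$|u-k|\le2h .\tag{3.1}$$

For $c\in\{0,\dots,7\}^d$ we build $C_c$ in three stages, using

$$\chi(t)=\tfrac12+2|t+\tfrac18|-2|t-\tfrac18|\in[0,1].$$

If $|t|\ge1/4$, then $\chi(t)$ is the indicator of $t>0$, and both absolute values are at least $1/8$.

i) For each coordinate $j$, start from $t=(u_j/h-c_j+4)/8$. For $i=N-1,\dots,0$, put $\beta_{ji}=\chi(t-2^i)$ and replace $t$ by $t-2^i\beta_{ji}$. Suppose the initial $t$ lies in $[m_j+\frac14,m_j+\frac34]$ for an integer $0\le m_j<2^N$. Then the $\beta_{ji}$ are the binary digits of $m_j$, and all absolute values in this stage are at least $1/8$.

ii) A Boolean circuit of polynomial size maps the digits of $m=(m_j)$ to the digits of the coefficients of $\ell_k$. Here $k=h(8m+c)$ if this point lies in $Q$, and $k=0$ otherwise. The coefficients are less than 16 in modulus, so we encode them after adding 16.

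Implement each NAND gate as $\chi(\frac32-b-b')$. Multiply an output digit $b$ by $u_j$ through the identity

$$bu_j=\tfrac12\big(|u_j+4b-2|+u_j-2\big),\qquad b\in\{0,1\}.$$

A linear combination then gives a circuit $R(u,\beta)$. For every Boolean vector $\beta$, it equals $\ell_k(u)$ for the corresponding $k$, and all its absolute values are at least $1/8$.

iii) From the coefficients of $R$, compute a Lipschitz constant $\Gamma\le2^{\mathrm{poly}}$ of $R$ in $\beta$ for the $\ell_1$ norm. Put

$$C_c(u)=R(u,\beta)-\Gamma\sum_{j,i}\big(\tfrac12-|\beta_{ji}-\tfrac12|\big).$$

The sum is the $\ell_1$ distance from $\beta$ to a nearest Boolean vector $\beta'$. Thus $C_c(u)\le R(u,\beta')\le T(u)$, which is (2).

For (3), choose $k$ with $\ell_k(u)=T(u)$ and write $k/h=8m+c$. By (3.1), the condition in stage i) holds. So $u$ is regular for $C_c$, and $C_c(u)=\ell_k(u)$. ∎

**Lemma 3.3** (embedding) Let $\varphi$ be admissible and $h=2^{-N}$ with $N\ge1$. One can compute $\eta_0\in(0,1/2]$ and, for any rational $\eta\in(0,\eta_0]$, a polytope, both in polynomial time. Its projection $Z$ on the first $d+1$ coordinates lies in $Q\times[-2,4]$ and has the following properties, where $\delta=\eta^2h^4$.

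(1) For every $u\in Q$, the value $P(u)=\min\{z:(u,z)\in Z\}$ exists, and $|P(u)-|u|^2-\eta\varphi(u)|\le2\eta h^2$.

(2) If $(u,z)$ is $\delta$-stationary for $V$ on $Z$, then $u$ is $9h$-stationary for $\varphi$ on $Q$.

Proof: Apply Lemma 3.1 to each circuit of Lemma 3.2, and take the least $\eta_0$. Apply Lemma 2.5 with accuracy $\delta$ to each resulting quadratic. The required polytope is defined by

$$(u,a^c,v^c)\in\hat X_c,\qquad\hat q_c(u,a^c,v^c)\le z\le4\qquad\text{for all }c .$$

The blocks share only $u$ and $z$. Hence Lemma 3.1 and Lemma 3.2(2),(3) give

$$0\le P(u)-(1-\eta)|u|^2-\eta T(u)\le\delta .\tag{3.2}$$

These values lie in $[-2,4]$, so the bound $z\le4$ excludes no $u$. Now (1) follows from Lemma 3.2(1).

For (2), test stationarity against the point $(v,P(v))$, and use $z\ge P(u)$ and (3.2). For every $v\in Q$ this gives

$$(1-\eta)|v-u|^2+\eta\big[T(v)-T(u)-2u\cdot(v-u)\big]\ge-2\delta .$$

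Replace $v$ by $u+\tau(v-u)$, where $\tau=\eta h^2$. Since $T$ is convex, $|v-u|^2\le2$ and $\delta=\tau^2$, we obtain

$$T(v)-T(u)-2u\cdot(v-u)\ge-4h^2\qquad(v\in Q).$$

By Lemma 3.2(1), $\varphi(v)-\varphi(u)+|v-u|^2\ge-6h^2$ on $Q$. Now replace $v$ by $u+h(v-u)$. Since $\nabla\varphi$ is 1-Lipschitz,

$$h\,\nabla\varphi(u)\cdot(v-u)+3h^2\ge-6h^2,$$

which is (2). ∎

**Lemma 3.4** Let (A1) and (A2) hold, and let $\kappa_d^*<0$. Suppose we are given a polytope $\Omega_0$, a rational linear map $\pi$ with $Z=\pi\Omega_0\subset Q\times[-2,4]$, and $\delta\in(0,1)$. In polynomial time one can construct a linear instance $(\Omega,f)$ satisfying (H1)–(H4), and a tolerance $\varepsilon$, for which the following conversions take polynomial time.

(1) An $\varepsilon$-KKT point yields a $\delta$-stationary point of $V$ on $Z$.

(2) A rational local minimizer yields a *vertex* $x_0$ of $\Omega_0$ such that $\pi x_0$ is $\delta$-stationary for $V$ on $Z$. Rational local minimizers exist.

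(3) The optimal value, known within $\varepsilon$, yields $\min_ZV$ within $\delta$.

Proof: Fix a rational interior point $y^0$ of $D$ with $\kappa_d(y^0)<0$. Choose vectors $e_0,\dots,e_d$ with

$$\nabla U(y^0)\cdot e_0=1,\qquad\nabla U(y^0)\cdot e_i=0,\qquad e_i^T\nabla^2U(y^0)e_j=-2\delta_{ij}\quad(1\le i,j\le d).$$

They can be chosen computable to any precision in polynomial time. Take $e_0=\nabla U(y^0)/|\nabla U(y^0)|^2$. For the others, project suitable fixed rational vectors onto $\nabla U(y^0)^\perp$, and orthonormalize them for the form $-\frac12\nabla^2U(y^0)$.

For a small rational $r>0$, take rational vectors $\tilde e_i$ within $r^2$ of $e_i$. Put

$$A_r(u,z)=y^0+r\sum_{i=1}^du_i\tilde e_i+r^2z\tilde e_0,\qquad U_r=\frac{U\circ A_r-U(y^0)}{r^2}.$$

The function $U_r-V$ vanishes at the origin, and its gradient there is $O(r)$. Since $U$ is $C^3$, its Hessian is $O(r)$ on $[-5,5]^{d+1}$. Hence

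$$\|U_r-V\|_{C^2([-5,5]^{d+1})}=O(r).\tag{3.3}$$

Obtain $\Omega$ from Lemma 2.6, with $\rho$ so small that the displacements there change $\pi x$ by at most $r$. Put $f=A_r\circ\pi$ and $\varepsilon=r^3$. For small $r$ we have $\pi\Omega\subset[-5,5]^{d+1}$ and $f(\Omega)\subset D$.

If $x$ is an $\varepsilon$-KKT point, then $\pi x$ is $r$-stationary for $U_r$ on $\pi\Omega\supset Z$. Let $x_0\in\Omega_0$ be the nearby point. By (3.3), $\pi x_0$ is $O(r)$-stationary for $V$ on $Z$. Similarly, the optimal value is $U(y^0)+r^2(\min_ZV+O(r))$. Taking $r$ to be a small constant multiple of $\delta$ proves (1) and (3).

Let $x$ be a local minimizer and $\zeta=\pi x$. Segments from $x$ in $\Omega$ project onto all segments from $\zeta$ in $\pi\Omega$. So $\zeta$ minimizes $U_r$ locally along each of them, and in particular it is stationary.

Suppose $\zeta\pm\xi\in\pi\Omega$ for some $\xi=(v,w)\ne0$. Then $\nabla U_r(\zeta)\cdot\xi=0$ and $\xi^T\nabla^2U_r(\zeta)\xi\ge0$. By (3.3), the first relation gives $|w|=O(|v|)$, so $v\ne0$. The second then reads $(-2+O(r))|v|^2\ge0$, which is false for small $r$.

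Thus $\zeta$ is an extreme point of $\pi\Omega$, and its preimage in $\Omega$ is a face. Linear programming finds a vertex of this face. Lemma 2.6 turns it into a vertex $x_0$ of $\Omega_0$, and the estimate used for (1) applies. The same argument shows that the global minimum is attained at a vertex of $\Omega$, which is rational. ∎

**Theorem 3.1** (curvature threshold) Let $U$ be fixed and satisfy (A1) and (A2). For linear instances of $(P_U)$, with $\varepsilon$ in binary, the following hold.

(1) If $\kappa_2^*>0$, an $\varepsilon$-KKT point can be found in polynomial time.

(2) If $\kappa_2^*<0$, finding an $\varepsilon$-KKT point is CLS-complete, and finding a local minimizer is PLS-hard.

(3) If $\kappa_1^*<0$, computing the optimal value within $\varepsilon$ is NP-hard.

The hardness statements hold for instances satisfying (H1)–(H4).

Proof: Part (1) is proved in Proposition 4.1. We prove the rest in four steps.

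i) *Membership in CLS.* Let $\Pi$ be the Euclidean projection onto $Y=f(\Omega)$. It is computable, together with a preimage in $\Omega$, by convex quadratic programming [18]. Let $L\ge1$ bound $\|\nabla^2U\|$ on $D$. For $y\in D$ put

$$\bar y=\Pi y,\qquad S(y)=\Pi\big(\bar y-\nabla U(\bar y)/L\big).$$

The map $S:D\to D$ and the potential $y\mapsto U(\bar y)$ are Lipschitz and computable to any precision. The variational inequality for $\Pi$ shows that $\bar y$ is $O(|S(y)-\bar y|)$-stationary, and that

$$U(S(y))\le U(\bar y)-\tfrac L2|S(y)-\bar y|^2 .$$

Since $|S(y)-\bar y|\le|S(y)-y|$, an approximate fixed point of $S$ solves the problem. This places it in PPAD [19]. A point of a sufficiently fine grid at which the rounded map $S$ fails to lower the rounded potential also solves it. This places it in PLS.

ii) *CLS-hardness.* Take $\varphi$ and $\sigma$ from Lemma 2.3. Choose $h$ so that $\alpha=9h$ satisfies $3\sqrt\alpha\le\sigma$. Lemmas 3.3 and 3.4(1) convert an $\varepsilon$-KKT point into an $\alpha$-stationary point $u$ of $\varphi$. In particular,

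$$u_j\,\partial_j\varphi(u)\le\alpha,\qquad-(1-u_j)\,\partial_j\varphi(u)\le\alpha .$$

Move each coordinate that is within $\sqrt\alpha$ of 0 or 1 to that endpoint. The gradient changes by at most $2\sqrt\alpha$. If a new coordinate is positive, the old one exceeded $\sqrt\alpha$, so the new partial derivative is at most $3\sqrt\alpha$. The other condition of Lemma 2.3 follows symmetrically.

iii) *PLS-hardness.* Take $\psi$ and $\sigma$ from Lemma 2.4. Put $J=\lceil12/\sigma\rceil+1$ and $\alpha=J^{-2}$. On the square $[-J,J]^2$ define

$$\Phi_1(v)=\psi(v)+\frac\sigma2\sqrt{1+|v|^2},\qquad\Phi_2(v)=3+\frac{|v|^2}{2J^2}\in[3,4].$$

*Claim.* If $v$ is $\alpha$-stationary for $\Phi_i$ on the square and $\Phi_i(v)<\Phi_{3-i}(v)+1$, then $|\nabla\psi(v)|\le\sigma$.

If $i=2$, testing against the origin gives $|v|\le1$. Then $\Phi_1(v)\le2\le\Phi_2(v)-1$, contrary to the hypothesis. If $i=1$, then $\Phi_1(v)<5$, so $|v|<12/\sigma\le J-1$. The unit disc about $v$ therefore lies in the square. Hence $|\nabla\Phi_1(v)|\le\alpha$ and $|\nabla\psi(v)|\le\alpha+\sigma/2\le\sigma$. This proves the claim.

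Put $v(u)=2Ju-(J,J)$ and $M=8J^2$. The assumptions on $\psi$ imply $|\nabla\psi|\le2$, so both functions $\varphi_i(u)=\Phi_i(v(u))/M$ are admissible. Choose $h$ with $9hM\le\alpha$, and apply Lemma 3.3 to both with a common $\eta$. This gives polytopes $\Omega_i=\{A_ix\le b_i\}$, projections $Z_i=\pi_i\Omega_i$ and lower boundaries $P_i$. Following [14], form

$$\Omega_0=\{(x^1,x^2,s):A_1x^1\le sb_1,\ A_2x^2\le(1-s)b_2,\ 0\le s\le1\},$$

with $\pi(x^1,x^2,s)=\pi_1x^1+\pi_2x^2$. This polytope is the convex hull of $\Omega_1\times\{0\}\times\{1\}$ and $\{0\}\times\Omega_2\times\{0\}$. Hence $Z=\pi\Omega_0=\mathrm{conv}(Z_1\cup Z_2)$, and every vertex of $\Omega_0$ is mapped into $Z_1$ or $Z_2$.

By Lemma 3.4(2), a local minimizer yields an index $i$ and a point $(u,z)\in Z_i$ that is $\delta$-stationary on all of $Z$. By Lemma 3.3(2), $v(u)$ is $\alpha$-stationary for $\Phi_i$. Testing against $(u,P_{3-i}(u))$ gives $P_i(u)\le P_{3-i}(u)+\delta$. By Lemma 3.3(1),

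$$\Phi_i(v(u))-\Phi_{3-i}(v(u))\le5h^2M<1 .$$

The claim shows that $v(u)$ solves the problem of Lemma 2.4.

iv) *NP-hardness.* Given a Boolean formula in $k$ variables, divide $[0,1]$ into intervals of length $\rho=2^{-k}$, indexed by the assignments $j=0,\dots,2^k-1$. If assignment $j$ satisfies the formula, put $\varphi(u)=-\frac12\rho^2s^2(1-s)^2$ on its interval, where $s=u/\rho-j$. Elsewhere put $\varphi=0$.

This function is admissible. Its minimum is $-\rho^2/32$ if the formula is satisfiable, and 0 otherwise. Take $d=1$ and $h=\rho/16$. Lemmas 3.3(1) and 3.4(3) determine the minimum within $3h^2<\rho^2/64$, which decides satisfiability. ∎

**Remark 3.1** The number $\kappa_2^*$ depends continuously on $U$ in the $C^2(D)$ norm. Subtracting $t|y-y^0|^2$ from $U$ lowers $\kappa_2(y^0)$ by $2t$. So the functions with $\kappa_2^*\ne0$ form an open dense subset of those satisfying (A1) and (A2).

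**Theorem 3.2** Consider $(M)$ with a fixed number $p$ of rational affine objectives that are positive on a polytope $\Omega$.

(1) If $p=2$, an exact local minimizer, and hence an exact KKT point, can be found in polynomial time.

(2) If $p\ge3$, finding an $\varepsilon$-KKT point ($\varepsilon$ in binary) is CLS-complete, and finding a local minimizer is PLS-complete. Both statements hold under (H1)–(H4), with all objective values in $[1,2]$.

Proof: By Lemma 2.1 it suffices to treat $(P_H)$. Part (1) is Proposition 4.2.

The function $H$ is an increasing function, with positive derivative, of $-\sum_i1/y_i$, whose Hessian is negative definite. So all $\kappa_i$ are negative. Theorem 3.1 with $D=[1,2]^p$ gives both hardness statements.

Lemma 2.2 gives membership in PLS. For membership in CLS, use linear programming to enclose $f(\Omega)$ in a box in the open positive orthant. Step i) above then applies, with constants of polynomial length. ∎

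**Remark 3.2** Unless every problem in CLS is solvable in polynomial time, no implementation of the aggregate homotopy can reach an $\varepsilon$-KKT point in polynomial time for three linear objectives.

The same two completeness results hold on $D=[1,2]^3$ for

$$y_1y_2y_3,\qquad-\frac1{y_1}-\frac1{y_2}-\frac1{y_3},\qquad-|y|^2,\qquad y_3-y_1^2-y_2^2,$$

since each of these has $\kappa_2^*<0$ and satisfies (2.2). Thus they cover linear multiplicative programs with three factors, sums of three reciprocals, norm maximization over a three-dimensional projection of a polytope, and a concave quadratic objective of rank two.

## IV. Trapping a Stationary Point

In this section we give the two polynomial algorithms. First assume $\kappa_2^*>0$. Call a full-dimensional rational parallelepiped a *cell* if $\exp(KU)$ is convex on each of its *slices*, that is, its sections parallel to a facet. Facets count as slices, and $K>0$ is a constant.

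For large $K$, the interiors of finitely many cells cover $D$. To see this, fix $y\in D$. The form $\nabla^2U(y)$ is positive definite on a $(p-2)$-dimensional subspace $S$ of $\nabla U(y)^\perp$. For large $K$, the form

$$\nabla^2U(y)+K\,\nabla U(y)\nabla U(y)^T$$

is then positive definite on the hyperplane $S+R\,\nabla U(y)$. It is a positive multiple of the Hessian of $\exp(KU)$. Definiteness persists for nearby points, nearby hyperplanes and larger $K$. Choose $p$ nearby rational hyperplanes with independent normals. A small parallelepiped around $y$ with these facet directions is a cell. Compactness gives a finite cover, which depends only on $U$ and $D$.

Let $Y\subset D$ be nonempty, compact and convex. Let $L,\Delta\ge1$ be rational bounds for $\|\nabla^2U\|$ on $D$ and for the diameter of $D$. For $\varepsilon\le1/2$ put $\tau=\varepsilon/(2L\Delta^2)$ and $\gamma=\tau\varepsilon/12$.

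**Algorithm 4.1** (bisection by convex slices)

Step 0: Choose $y\in Y$. Let $\mathcal L$ be the list of all facets of the covering cells, and put $k:=0$.

Step 1: For each slice in $\mathcal L$ that meets $Y$, find a point $z$ of the intersection that minimizes $U$ there within $\gamma$. Evaluate $U(z)$ and $U(y)$ within $\gamma/4$. Put $y:=z$ if the computed value at $z$ is lower by more than $\gamma/2$.

Step 2: By linear minimization over $Y$, either certify that $y$ is $\varepsilon$-stationary and stop, or find $y'\in Y$ with $\nabla U(y)\cdot(y'-y)\le-\varepsilon/2$. In the second case put $y:=y+\tau(y'-y)$.

Step 3: If $k=0$, let $\mathcal R$ be a covering cell containing $y$. Otherwise cut $\mathcal R$ along the slice in $\mathcal L$ and keep the half containing $y$. Let $\mathcal L$ consist of the middle slice of $\mathcal R$ in facet direction $k\bmod p$. Put $k:=k+1$ and go to Step 1.

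**Proposition 4.1** Let (A1) and (A2) hold, and let $\kappa_2^*>0$. Algorithm 4.1 returns an $\varepsilon$-stationary point after solving $O(\log(1/\varepsilon))$ convex programs approximately. For a linear instance, with $Y=f(\Omega)$, it runs in polynomial time.

Proof: Each problem in Step 1 is a convex program, because $\exp(KU)$ is convex on the slice. Step 1 never increases $U(y)$. It leaves $U(y)$ at most $2\gamma$ above the minimum over the parts of the listed slices that lie in $Y$. In Step 2, Taylor's formula gives

$$U(y+s(y'-y))\le U(y)-s\varepsilon/4\qquad(0\le s\le\tau).\tag{4.1}$$

So the step lowers $U$ by at least $3\gamma$. Afterwards $U(y)$ is strictly below that minimum.

We claim that after each Step 3,

$$y\in\mathcal R\cap Y,\qquad U(y)<U(z)\ \text{ for all }z\in\partial\mathcal R\cap Y .\tag{4.2}$$

This holds after the first pass, since all facets were listed. In a later pass, Step 1 keeps $y$ in $\mathcal R$. By (4.1) and (4.2), the segment traversed in Step 2 cannot meet $\partial\mathcal R$, so it stays in $\mathcal R$. The boundary of the retained half lies in the union of $\partial\mathcal R$ and the middle slice. This proves (4.2).

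Every later pass that does not stop thus produces two points of $\mathcal R\cap Y$ whose values differ by at least $3\gamma$. Hence $\operatorname{diam}\mathcal R\ge3\gamma/\max_D|\nabla U|$. The diameter halves every $p$ passes, so there are $O(\log(1/\varepsilon))$ passes.

For a linear instance, keep a preimage in $\Omega$ of each point. Step 1 is then carried out in polynomial time by the ellipsoid method [20]. Step 2 is a linear program with a rounded gradient. The points they return have polynomial length, and only $O(\log(1/\varepsilon))$ convex combinations with the fixed coefficient $\tau$ are formed. So all numbers have polynomial length. ∎

**Remark 4.1** The bound on the number of convex programs also covers nonlinear data. Assume (H1), (H2), $f(\Omega)\subset D$, and $\partial_iU>0$ on $D$ for all $i$. Take

$$Y=\{y\in D:y\ge f(x)\text{ for some }x\in\Omega\}.$$

Let the output be $y\ge f(x)$. Testing stationarity against $f(x)$ gives $|y-f(x)|=O(\varepsilon)$. So $x$ minimizes the weighted sum of the objectives with weights $\nabla U(f(x))$, up to $O(\varepsilon)$.

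**Proposition 4.2** For two rational affine objectives that are positive on a polytope, an exact local minimizer of $(P_H)$ can be found in polynomial time.

Proof: Minimize $(1-s)y_1+sy_2$ over $Y=f(\Omega)$. There are breakpoints $0=s_0<\dots<s_l=1$ and distinct vertices $v^1,\dots,v^l$ such that $v^k$ is the only minimizer for $s\in(s_{k-1},s_k)$. As $k$ grows, the first coordinate of $v^k$ increases and the second decreases.

The gradient $\nabla H(y)$ is a positive multiple of $(1-\sigma(y),\sigma(y))$, where $\sigma(y)=y_1^2/(y_1^2+y_2^2)$. Thus $\sigma(v^k)$ increases strictly with $k$.

Call $v^k$ *high* if $\sigma(v^k)\ge s_k$, and *low* if $\sigma(v^k)\le s_{k-1}$. By Lemma 2.2, a vertex of neither type gives a local minimizer. Linear programming determines the type: $v^k$ is high (low) exactly when the optimal set for $s=\sigma(v^k)$ contains a point with a larger (smaller) first coordinate.

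The vertex $v^1$ is not low, and $v^l$ is not high. A high vertex is never followed by a low one, since that would give $\sigma(v^{k+1})\le s_k\le\sigma(v^k)$.

The breakpoints are rationals with denominators at most some $\Gamma\le2^{\mathrm{poly}}$. Take $N$ with $2^N>4\Gamma^2$, and consider the odd multiples of $2^{-N}$ in $(0,1)$. None is a breakpoint, and each interval $(s_{k-1},s_k)$ contains one. Hence neighbouring grid points give equal or consecutive vertices. Binary search on this grid finds a vertex of neither type with $O(N)$ linear programs. ∎

**Example 4.1** The two search problems in Theorem 3.2(2) differ even on a triangle. Let $\Omega=\{x\in R^2:x\ge0,\ x_1+x_2\le1\}$ and

$$f(x)=(1+3x_1,\ 1+3x_2,\ 4-3x_1-3x_2).$$

Then $f(\Omega)=\{y:y_i\ge1,\ \sum_iy_i=6\}$. A point is stationary for $H$ exactly when all its coordinates exceeding 1 are equal. Table I lists the seven KKT points of $(M)$, up to permutation.

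TABLE I. KKT POINTS OF EXAMPLE 4.1

| $f(x)$ | $\lambda$ | $F$ | Number | Local minimizer |
|---|---|---|---|---|
| (2, 2, 2) | (1/3, 1/3, 1/3) | 2/3 | 1 | no |
| (5/2, 5/2, 1) | (2/9, 2/9, 5/9) | 5/9 | 3 | no |
| (4, 1, 1) | (1/9, 4/9, 4/9) | 4/9 | 3 | yes |

The proof of PLS-hardness uses this difference. The faces joining $Z_1$ to $Z_2$ may contain new KKT points in their relative interiors, but they contain no new local minimizers.

To conclude, for a fixed scalarizing function satisfying (A1) and (A2), one concave direction of a level surface makes global minimization over linear instances hard, and two make local solutions hard. For the max-min problem with variable weights, the second direction appears with the third objective. Functions with $\kappa_2^*=0$ are not classified here, and it remains open whether all of them admit polynomial algorithms for $\varepsilon$-KKT points.
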